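# Nothing Between Noise and Stability: The Sample–Iteration Trade-off of Full-Batch Methods in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples full-batch first-order methods need in nonsmooth stochastic convex optimization, as a function of the dimension $d$, the accuracy $\varepsilon$ and the number of steps. Gradient descent with injected noise learns from $\widetilde O(\sqrt d/\varepsilon+1/\varepsilon^2)$ samples in $O(1/\varepsilon^2)$ steps. With a very small step size, it learns from $O(1/\varepsilon^2)$ samples in $O(1/\varepsilon^4)$ steps. We prove that nothing lies in between once $d$ exceeds a fixed polynomial in $1/\varepsilon$: every randomized full-batch method with at most $c/\varepsilon^4$ steps needs $\widetilde\Omega(\sqrt d/\varepsilon)$ samples. For methods with $O(1/\varepsilon^2)$ steps, we obtain the tight bound in every dimension. All our hard losses are differentiable.

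## 1 Introduction

In stochastic convex optimization (SCO), stochastic gradient descent reaches excess risk $\varepsilon$ with $O(1/\varepsilon^2)$ samples and steps in any dimension. Full-batch gradient descent (GD) has no such guarantee (Amir, Koren and Livni, 2021). Schliserman, Sherman and Koren (2024) showed that standard GD needs $\Omega(\sqrt d)$ samples. Their loss writes the training set into the iterate, reads it back, and steers GD toward a point that overfits. Livni (2024) improved the bound to the essentially optimal $\Omega(d/\varepsilon)$.

These results concern one algorithm. A general full-batch method can drown the written record in noise, or spend extra gradient evaluations on erasing it. For general methods, Amir, Carmon, Koren and Livni (2021) proved that $\Omega(1/\varepsilon^4)$ steps are necessary when $d$ is exponential in the sample size. For faster methods, this gives a sample lower bound that is only logarithmic in $d$.

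We ask how far writing the sample into the iterate can be pushed against a method that resists it. The answer determines the trade-off between samples and steps in high dimension.

### 1.1 Our contributions

(i) For $d\ge\mathrm{poly}(1/\varepsilon)$, every full-batch method with $T\le c/\varepsilon^4$ steps needs $\widetilde\Omega(\sqrt d/\varepsilon)$ samples (Theorem 1). Noisy GD attains this bound with $O(1/\varepsilon^2)$ steps. Raising the budget from $C/\varepsilon^2$ to $c/\varepsilon^4$ therefore saves at most logarithmic factors in samples.

(ii) In every dimension, a method with $1/\varepsilon^2\le T\le c/\varepsilon^4$ steps needs $\widetilde\Omega(\sqrt d/(\varepsilon^3T))$ samples (Theorem 2). Together with the statistical bound $\Omega(1/\varepsilon^2)$, this is tight at the optimal number of steps.

Thus the $\sqrt d$ of Schliserman et al., although loose for GD, is the exact barrier for full-batch methods as a class.

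### 1.2 Main ideas and techniques

A full-batch gradient carries a faint imprint of each of the $n$ training examples. We force every informative query to contain this imprint with strength about $1/(\varepsilon n)$ per example. This exceeds the noise level $1/\sqrt d$ precisely when $n\lesssim\sqrt d/\varepsilon$.

The difficulty is that a convex function which reads the imprint has a gradient pointing along it, so the method can step against the imprint and erase it. Storing $T$ separate copies would weaken each copy by a factor $\sqrt T$. Our main new tool is a decoder built on the Haar basis of a binary tree. It loses only a factor $\log T$, and under it $T$ queries cannot damage the imprints of most examples.

### 1.3 Additional related work

**Lower bounds in SCO.** Penalties built from exponentially many nearly orthogonal directions are due to Feldman (2016). Hiding the useful direction behind a fresh overfitting direction in each gradient is due to Amir, Carmon, Koren and Livni (2021). From Schliserman et al. (2024) we take the linear encoder, the decoder written as a maximum, the cancellation between their gradients, and the final smoothing. Burla and Livni (2026) use a related decoder to make all empirical risk minimizers fail.

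**Privacy and memorization.** The correlation of an accurate estimate with its individual examples underlies fingerprinting arguments (Bun, Ullman and Vadhan, 2014), which Attias et al. (2024) applied to SCO. Here this correlation is turned into excess risk. The resulting sample complexity matches, up to logarithms, that of differentially private SCO with a constant privacy parameter (Bassily et al., 2019), although our methods face no privacy constraint.

## 2 Problem setup and main results

An instance is a distribution $\mathcal D$ on a set $Z$ and a loss $f:\mathbb R^d\times Z\to\mathbb R$ that is convex and 1-Lipschitz in its first argument. The domain is the unit ball $\mathbb B^d$, with $d\ge2$. For $S=(z_1,\dots,z_n)\sim\mathcal D^n$, write
$$F(w)=\mathbb E_z f(w,z),\qquad \widehat F(w)=\frac1n\sum_{i=1}^n f(w,z_i).$$
The *test error* of $w$ is $F(w)-\min_{\mathbb B^d}F$, and its *training error* is $\widehat F(w)-\min_{\mathbb B^d}\widehat F$.

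**Optimization algorithms.** We use the model of Amir, Carmon, Koren and Livni (2021). A *$T$-step full-batch method* adaptively queries $T$ points of $\mathbb B^d$. At a query $w$ it receives $\widehat F(w)$ and $\frac1n\sum_i g(w,z_i)$, where $g(w,z)\in\partial_wf(w,z)$. It then outputs $\widehat w\in\mathbb B^d$. The method may be randomized and computationally unbounded, but it has no other access to the instance. Let $n^\star(\varepsilon,d,T)$ be the least $n$ for which some such method has expected test error at most $\varepsilon$ on every instance.

**Main results.** Throughout, $c$ and $C$ denote sufficiently small and sufficiently large universal constants.

**Theorem 1.** *Let $\varepsilon^{-2}\le T\le c\varepsilon^{-4}$, $d\ge T^{50}$ and*
$$n\le \frac{c\sqrt d}{\varepsilon\,\log T\,\sqrt{\log d}}.$$
*For every $T$-step full-batch method there is an instance with a differentiable loss on which, with probability at least $3/4$, one of the following holds:*

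*(i) the training error and the test error of $\widehat w$ are both at least $c\varepsilon$;*

*(ii) the test error of $\widehat w$ is at least $c/(\varepsilon\sqrt T)$.*

*In both cases the test error is at least $c\varepsilon$.*

**Theorem 2.** *Let $\varepsilon^{-2}\le T\le c\varepsilon^{-4}$ and*
$$\max\{n,\ \varepsilon^{-2}\log(1/\varepsilon)\}\le \frac{c\sqrt d}{\varepsilon^3T\sqrt{\log d}}.$$
*For every $T$-step full-batch method there is an instance with a differentiable loss on which the test error is at least $c\varepsilon$ with probability at least $3/4$.*

The matching upper bound follows from standard tools, and we prove it in Appendix B for completeness.

**Proposition 3.** *For $T\ge2$, GD with Gaussian noise is a $T$-step full-batch method with expected test error $O(1/\sqrt T+1/\sqrt n+\sqrt{d\log T}/n)$.*

**Discussion.** Three known facts complete the picture. Learning requires $\Omega(\varepsilon^{-2})$ samples, and optimization requires $\Omega(\varepsilon^{-2})$ queries when $d\ge\varepsilon^{-2}$ (Nemirovski and Yudin, 1983; Braun, Guzmán and Pokutta, 2017). GD with step size $\eta$ has expected test error $O(\eta\sqrt T+\eta T/n+1/(\eta T))$ (Bassily et al., 2020). Combining these with Theorem 1 and Proposition 3, for small $\varepsilon$ and $d\ge\varepsilon^{-200}$,
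$$n^\star(\varepsilon,d,T)=\begin{cases}\infty, & T\le c/\varepsilon^2,\\[2pt] \widetilde\Theta(\sqrt d/\varepsilon), & C/\varepsilon^2\le T\le c/\varepsilon^4,\\[2pt] \Theta(1/\varepsilon^2), & T\ge C/\varepsilon^4.\end{cases}$$

Theorem 2 gives, for every $d$ and every fixed $K\ge C$,
$$n^\star(\varepsilon,d,K/\varepsilon^2)=\widetilde\Theta(1/\varepsilon^2+\sqrt d/\varepsilon).$$
For $T=n$, it gives test error $\widetilde\Omega(\min\{d^{1/6}n^{-2/3},n^{-1/4}\})$ whenever $d\ge n$. Hence an $n$-step full-batch method can attain the rate $\widetilde O(1/\sqrt n)$ if and only if $d=\widetilde O(n)$.

We have not optimized the large exponent in Theorem 1. The exact trade-off for intermediate $T$ below that dimension remains open, as do the logarithmic factors.

## 3 Overview of constructions and proof ideas

### 3.1 Hiding the useful direction

The main term of the loss is a maximum of affine *pieces*. The gradient of a piece $\pi$ contains $u_\pi-\varepsilon a_1$, where $u_\pi$ is a random direction of its own. The method must move along $a_1$. After seeing $T$ pieces, it can do so only by also moving a distance of about $1/(\varepsilon\sqrt T)$ against their directions $u_\pi$.

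Each piece declares certain examples to be absent from the sample, and those examples penalize movement against $u_\pi$. If all pieces that the method sees make correct declarations, the penalty is invisible in training and large at test time.

### 3.2 Forcing the method to memorize

Each example $z$ contributes a linear term $-\langle\psi_z,w\rangle$. An affine *gate* hides the pieces until the method has moved along a direction $a_0$. The method sees $a_0$ only mixed with the average of the $\psi_{z_i}$, so passing the gate imprints the sample on the query. A score inside each piece rewards declarations that agree with this imprint.

The terms $\langle u_\pi,w\rangle$ would normally drown these scores. We therefore give each possible declaration a very large number of pieces. The maximum of many independent Gaussians fluctuates far less than a single one, which makes exact decoding possible.

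### 3.3 Putting things together

We now define the loss used in both proofs. Put
$$\alpha=48\varepsilon,\qquad \mu=\frac{10^{-4}}{\varepsilon T},\qquad \sigma=4\sqrt{\frac{\log d}{d}},\qquad N=\left\lceil \frac{d^3}{\overline\Phi(\mu\sqrt d)}\right\rceil,$$
where $\overline\Phi$ is the standard Gaussian tail. Taking $c$ small makes $\varepsilon$ small and $T,d$ large. The abbreviation *w.h.p.* means with failure probability at most $10^{-2}$.

**Gaussian vectors.** All basic vectors below are independent $N(0,I_d/d)$. A *combination* is a linear combination of them whose coefficients are fixed once the sample is fixed. Write $\langle V,V'\rangle_c$ and $\|V\|_c$ for the inner product and norm of the coefficient vectors. We use three standard facts.

- **(G1)** If $\langle V,V'\rangle_c=0$ for all $V'$ in a family, then $V$ is independent of that family.
- **(G2)** If $w\in\mathbb B^d$ is independent of $V$, then $\Pr(|\langle V,w\rangle|>\|V\|_c\sqrt{2s/d})\le2e^{-s}$. In particular, $|\langle V,w\rangle|\le\sigma\|V\|_c$ except with probability $2d^{-8}$.
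- **(G3)** $\Pr(\|V\|>2\|V\|_c)\le e^{-d/2}$.

**Schemes.** A *scheme* specifies:

- a finite set $Z$ with the uniform distribution, and combinations $\psi_z$ with $\|\psi_z\|_c=1$;
- a finite set $\mathcal T$ of *types*, where each type $\tau$ *declares absent* a subset of $Z$ and has a *score* $\Lambda_\tau(w)=\langle\lambda_\tau,w\rangle-c_\tau$, with $\lambda_\tau$ a combination and $c_\tau\ge0$;
- a family of *good* samples that contains $S$ w.h.p.;
- for each good $S$, a set $\mathcal T_S$ of *true* types, none of which declares a training example absent;
- a number $p\in[1/T,1]$ and a positive integer $R$.

Let $\widehat\psi=\frac1n\sum_i\psi_{z_i}$ and $\xi=\sqrt p/(\varepsilon\sqrt T)$. For every good $S$ we require the following.

**(S1)** Every $\|\lambda_\tau\|_c\le2$. The combinations $\widehat\psi$, $\mathbb E_z\psi_z$, and some average $\bar\lambda$ of vectors $\lambda_\tau$ with $c_\tau=0$ have coefficient norm at most $\varepsilon/200$.

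**(S2)** We have $T,R\le d$, $\ \log|Z|\le d/10$, $\ \log|\mathcal T|\le10^{-6}\varepsilon^2d$, and
$$\log(|\mathcal T_S|+2)+4\log d\le\mu^2d,\qquad R\log(|\mathcal T|+1)\le pT\mu^2d.$$

**The loss.** Each type has $N$ pieces, which inherit its declarations. Draw new basic vectors $a_0$, $a_1$, and one $u_\pi$ per piece. Define the gate, and the piece $\pi$ of type $\tau$, by
$$\ell_0(w)=\alpha\big(\tfrac14-\langle a_0,w\rangle\big),\qquad \ell_\pi(w)=\langle u_\pi-\varepsilon a_1,w\rangle+\Lambda_\tau(w).$$
A set of pieces is *admissible* if it has at most $4pT$ members, of at most $R$ types. Let
$$h(w,z)=\max\Big\{0,\ \max_P\frac{-1}{2\sqrt{pT}}\sum_{\pi\in P}\langle u_\pi,w\rangle-\frac{\xi}{1000}\Big\},$$
where $P$ ranges over admissible sets whose members all declare $z$ absent. Set
$$f(w,z)=-\langle\psi_z,w\rangle+\max\{\ell_0(w),\max_\pi\ell_\pi(w)\}+h(w,z).$$
Finally, let $\tilde f(w,z)$ be the average of $f(\cdot,z)$ over the ball of a small radius $\rho$ around $w$. This function is convex and differentiable. It will be 10-Lipschitz, so the method is run on $\tilde f/10$. We omit this factor until Lemma 5.

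### 3.4 Reduction to an ideal run

Fix a good sample and the method's random seed. Write
$$g_0=-\alpha a_0-\widehat\psi,\qquad g_\pi=u_\pi-\varepsilon a_1+\lambda_\tau-\widehat\psi .$$
A piece is *competitive* at $w$ if $\ell_\pi(w)\ge\ell_0(w)-\varepsilon$. Ties between pieces are broken by a fixed order.

For a set $\mathcal P$ of pieces, the *$\mathcal P$-run* answers each query $w$ as follows. It finds the highest unrevealed piece of $\mathcal P$ at $w$, and reveals it if it is competitive. It then returns the value and gradient of the $\rho$-smoothing of
$$\max\{\ell_0,\ \ell_\pi:\pi\text{ revealed}\}-\langle\widehat\psi,\cdot\rangle .$$
Two properties follow directly from this definition.

- **(R1)** The $\mathcal P$-run is a function of $g_0$ and $(g_\pi)_{\pi\in\mathcal P}$.
- **(R2)** If $\mathcal P'\subseteq\mathcal P$ contains every piece that the $\mathcal P$-run reveals before query $t$, then the two runs make the same first $t$ queries.

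The *ideal run* uses all pieces of true type. Its *history* lists what was revealed at each query, either a piece or nothing. The *leader* at one of its queries is the highest piece, true or not, that was not revealed earlier.

The next lemma is proved in Appendix A.

**Lemma 4.** *Fix numbers $\mathrm{len}(\tau)$ with $\sum_\tau e^{-\mathrm{len}(\tau)}\le1$, and put*
$$\kappa_\tau=\frac{\mathrm{len}(\tau)+5\log d}{\mu d}.$$
*For each complete history $\mathcal H$, fix a combination $V_{\mathcal H}$ with $\|V_{\mathcal H}\|_c^2\le2\varepsilon^2T$ that is coefficient-orthogonal to $g_0$ and to $g_\pi$ for all $\pi\in\mathcal H$. If $\rho$ is small enough, depending only on the scheme, then w.h.p. the ideal run and its output $\widehat w$ satisfy the following.*

*(i) Every $\tilde f(\cdot,z)$ is 10-Lipschitz.*

*(ii) At each query $w$, the type $\tau$ of the leader satisfies*
$$\Lambda_\tau(w)+\kappa_\tau\ge\max_{\tau'\in\mathcal T}\Lambda_{\tau'}(w).\tag{1}$$
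*If the leader is competitive, then also*
$$\alpha\langle a_0,w\rangle\ge8\varepsilon-\Lambda_\tau(w)-\kappa_\tau.\tag{2}$$

*(iii) If every competitive leader is true, then the real run on $\tilde f$ equals the ideal run.*

*(iv) The test error of $\widehat w$ is at least $\mathbb E_zh(\widehat w,z)-2\varepsilon$. If $\langle a_1,\widehat w\rangle\le1/4$, its training and test errors are both at least $\varepsilon/10$.*

*(v) The realized history satisfies $|\langle V_{\mathcal H},\widehat w\rangle|\le1/16$.*

**Lemma 5.** *Suppose that $\xi\ge400\varepsilon$. Suppose also that, for every good sample and every seed, with probability at least $0.9$ the conclusions of Lemma 4 hold together with:*

*(a) every competitive leader is true;*

*(b) if $\langle a_1,\widehat w\rangle>1/4$, then $\mathbb E_zh(\widehat w,z)\ge\xi/100$.*

*Then on some instance with a differentiable loss, with probability at least $3/4$, either both errors are at least $\varepsilon/100$ or the test error is at least $\xi/2000$.*

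*Proof.* By Lemma 4(iii) and (iv), the dichotomy holds for $\tilde f$ with bounds $\varepsilon/10$ and $\xi/100-2\varepsilon\ge\xi/200$. It holds jointly with Lemma 4(i) with probability at least $3/4$ over the Gaussian vectors, the sample and the seed. Fix Gaussian vectors for which the conditional probability is at least $3/4$, and divide the loss by 10. ∎

**Increasing the sample size.** Suppose each example is a tuple of $m$ independent examples and its loss is their average loss. Then $F$ is unchanged, and $\widehat F$ is an empirical risk on $mn$ examples. A lower bound for sample size $mn$ therefore implies the same bound for $n$.

## 4 A memory that survives erasure: Proof of Theorem 1

We split the examples into classes, indexed by the leaves of a binary tree. Each piece is also attached to a leaf, and it reads a class with a weight that grows geometrically with their common prefix. With these weights, steps along earlier gradients can only help the leader to read a class, up to a negligible error. The exceptions are classes whose own leaf has been used, and there are at most $T$ of them.

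**Full construction.** Let $J=2^L$ satisfy $4T\le J<8T$. Since $d\ge T^{50}$, by increasing the sample size we may assume
$$J^{24}\le n\le\frac{1}{800L\alpha\sigma}.\tag{3}$$

*Leaves* are strings in $\{\pm1\}^L$, and *nodes* are sign strings $v$ of length $0\le|v|<L$. Let $v\wedge b$ denote the length of the longest common prefix of two strings. The Haar function $H_v(j)$ equals $j_{|v|+1}$ if $v$ is a prefix of the leaf $j$, and $0$ otherwise. We use the following fact repeatedly.

**(H)** Let $j\ne b$ be leaves, let $i=j\wedge b$, and let $v$ be the prefix of $j$ of length $l$. Then $v\wedge b=\min\{l,i\}$. The product $H_v(j)H_v(b)$ equals $1$ if $l<i$, equals $-1$ if $l=i$, and equals $0$ if $l>i$.

Let $Z=\{\pm1\}^L\times[d^3]$, and call $b$ the *class* of $z=(b,x)$. For $A\subseteq Z$, let $A_b$ be its part in class $b$. Put $k=2n/J$. A sample is good if its examples are distinct and $k/4\le|S_b|\le k$ for all $b$. This holds w.h.p., by $n\le d$ and Chernoff's bound.

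Draw basic vectors $\chi_v$ and $\phi_{v,z}$, and put $\beta=J^4/n$. For a leaf $j$ and an example $z$ of class $b$, define
$$X_j=\frac1{\sqrt L}\sum_vH_v(j)\chi_v,\qquad \psi_z=-\frac1{\sqrt L}\sum_vH_v(b)\phi_{v,z},\qquad r_{j,z}=\frac\beta{\sqrt L}\sum_v3^{v\wedge b}H_v(j)\phi_{v,z}.$$
Let $\omega_{jb}=\beta\,3^{j\wedge b}$. Since $3^L\le J^{1.6}$,
$$\|r_{j,z}\|_c\le\omega_{jb},\qquad \beta\le\omega_{jb}\le J^{5.6}/n .$$
For $j\ne b$ and $i=j\wedge b$, fact (H) gives
$$\nu_{jb}:=\langle r_{j,z},\psi_z\rangle_c=\frac\beta L\Big(3^i-\sum_{l<i}3^l\Big)\in\Big[\frac{\omega_{jb}}{2L},\frac{\omega_{jb}}L\Big].\tag{4}$$

A type is a triple $\tau=(j,B,A)$. Here $j$ is a leaf, called its *address*, and $B$ is a set of classes that it *reads*. The set $A\subseteq B\times[d^3]$ satisfies $|A_b|\le k$ for all $b$. The type declares $(B\times[d^3])\setminus A$ absent, and it is true if $A_b=S_b$ for all $b\in B$. Its score is
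$$\Lambda_\tau(w)=\langle X_j,w\rangle+\sum_{b\in B}\Big(\sum_{z\in A_b}\langle r_{j,z},w\rangle-\sigma\omega_{jb}\,(2|A_b|+5k)\Big).\tag{5}$$
Take $p=1$ and $R=T$, so that $\xi=1/(\varepsilon\sqrt T)\ge400\varepsilon$.

Put $\delta=4J^{5.6}/\sqrt n\le\varepsilon$. Since $|A|\le2n$, we have $\|\sum_{z\in A}r_{j,z}\|_c\le3\delta/8$. Moreover, $\|\widehat\psi\|_c=n^{-1/2}$, $\|\mathbb E_z\psi_z\|_c=|Z|^{-1/2}$ and $\sum_jX_j=0$. This gives (S1).

Condition (S2) follows from $|\mathcal T_S|=J2^J$ and $\log|\mathcal T|=O(n\log d)$, because $n\le\sqrt{dT}$, $\mu\ge10^{-4}/T$ and $d\ge T^{50}$.

Let $D(\tau)=\sum_{b\in B}|A_b\triangle S_b|$. At most $e^{2J}d^{4D}$ types have $D(\tau)=D$, so we may take $\mathrm{len}(\tau)=2J+1+5D(\tau)\log d$. Using (3),
$$\kappa_\tau<\frac{J\sigma^2}{\mu}\max\{D(\tau),1\}\le\beta\sigma\max\{D(\tau),1\}.\tag{6}$$

Finally, take $V_{\mathcal H}=a_1+\varepsilon\sum_{\pi\in\mathcal H}u_\pi$, which meets the requirements of Lemma 4.

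**Algorithm's dynamics.** Let $\bar r_{jb}$ be the average of $r_{j,z}$ over $z\in S_b$. The strength of class $b$ at address $j$ is
$$M_{jb}(w)=\frac{\langle\bar r_{jb},w\rangle}{\sigma\omega_{jb}}.$$

The combinations $r_{j,z}$ for $z\notin S$, and $r_{j,z}-\bar r_{jb}$ for $z\in S_b$, are coefficient-orthogonal to $g_0$ and to every true $g_\pi$. This is because those gradients involve only training examples and treat the members of $S_b$ symmetrically. By (R1), (G1) and (G2), w.h.p. every query $w$ of the ideal run satisfies, for all $j$, all $b$ and all $z$ of class $b$,
$$\Big|\frac{\langle r_{j,z},w\rangle}{\sigma\omega_{jb}}-\mathbf 1[z\in S]\,M_{jb}(w)\Big|\le1.\tag{7}$$
By (G3), w.h.p. every type satisfies
$$\Big\|\sum_{z\in A}r_{j,z}\Big\|\le3\delta/4.\tag{8}$$

We also need a formula for the strength. Let $\mathcal P_b$ consist of the true pieces that read $b$ and have an address other than $b$. For $j\ne b$, define
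$$X_{jb}=\frac1{\sqrt L}\sum_v9^{v\wedge b}H_v(j)\chi_v,\qquad Q_b=\sqrt L\sum_v2^{|v|}H_v(b)\chi_v,$$
$$V_{jb}=\bar r_{jb}-\beta^2X_{jb}-\frac{\nu_{jb}}n\Big(\frac{a_0}\alpha+Q_b\Big).$$
For $\pi\in\mathcal P_b$ with address $j'$, the definitions and (H) give
$$\langle\bar r_{jb},g_\pi\rangle_c=\beta^2\langle X_{jb},X_{j'}\rangle_c-\frac{\nu_{jb}}n,\qquad \langle Q_b,X_{j'}\rangle_c=\sum_{l<j'\wedge b}2^l-2^{j'\wedge b}=-1 .$$
Hence $\langle V_{jb},g_\pi\rangle_c=0$. Also $\langle V_{jb},g_0\rangle_c=-\nu_{jb}/n+\nu_{jb}/n=0$. The coefficient norm satisfies
$$\|V_{jb}\|_c\le\omega_{jb}+\omega_{jb}^2+\frac{\omega_{jb}}n\Big(\frac1\alpha+\sqrt L\,J\Big)\le2\omega_{jb}.$$
By (R1), (G1) and (G2), w.h.p.
$$|\langle V_{jb},w\rangle|\le2\sigma\omega_{jb}\quad\text{for all } j\ne b\text{ and all queries $w$ of the $\mathcal P_b$-run}.\tag{9}$$

From now on, assume (7)–(9) and the conclusions of Lemma 4. The first lemma shows that a class is either read exactly or not read at all.

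**Lemma 6.** *At every query $w$ of the ideal run, the type $(j,B,A)$ of the leader is true, and $B$ contains every class with $M_{jb}(w)\ge23$.*

*Proof.* We measure the contribution of class $b$ to (5) in units of $\sigma\omega_{jb}\ge\beta\sigma$, and use (7). Suppose that $b\in B$ and $A_b\ne S_b$.

If $M_{jb}\ge4$, each element of $S_b$ contributes at least $1$ after its cost, and each other element contributes at most $-1$. Replacing $A_b$ by $S_b$ gains at least $|A_b\triangle S_b|$.

If $M_{jb}<4$, the class contributes at most $3k-5k$. Removing it gains at least $2k\ge|A_b\triangle S_b|$.

Correcting all such classes raises the score by at least $\beta\sigma D(\tau)$. By (1) and (6), we must have $D(\tau)=0$.

Finally, suppose $b\notin B$ and $M_{jb}\ge23$. Adding $b$ with $A_b=S_b$ gains at least $21k/4-5k\ge1$ units. This again contradicts (1) and (6). ∎

**Lemma 7.** *Suppose that the leader at a query $w$ is competitive and has address $j$. If $b\ne j$ and all previously revealed pieces lie in $\mathcal P_b$, then $M_{jb}(w)\ge23$.*

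*Proof.* Put $Y_{j'}=\langle X_{j'},w\rangle$ and $Y_*=\max_{j'}Y_{j'}$. The $Y_{j'}$ sum to zero, so $Y_*\ge0$ and $|Y_{j'}|\le JY_*$.

The leader's type $\tau$ is true by Lemma 6, so $\kappa_\tau<\beta\sigma\le\delta/4$. Apply (1) to the types $(j',\emptyset,\emptyset)$ and use (8) to get
$$Y_*\le\Lambda_\tau(w)+\kappa_\tau\le Y_j+\delta.\tag{10}$$
We now bound the three terms subtracted from $\bar r_{jb}$ in $V_{jb}$.

*The term $X_{jb}$.* Write $Y_j=\sum_{l=0}^{L-1}y_l$, where $y_l$ comes from the prefix of $j$ of length $l$. The partial sum $y_0+\dots+y_{l-1}$ is the average of $Y_{j'}$ over the leaves that share this prefix, so it is at most $Y_*$. By (10), the tails $\Sigma_l=y_l+\dots+y_{L-1}$ satisfy $\Sigma_l\ge-\delta$ and $\Sigma_0\ge Y_*-\delta$. With $i=j\wedge b$, summation by parts gives
$$\langle X_{jb},w\rangle=\sum_l9^{\min\{l,i\}}y_l=\Sigma_0+\sum_{l=1}^i(9^l-9^{l-1})\Sigma_l\ge Y_*-9^i\delta .$$

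*The term $Q_b$.* In the same decomposition of $Y_b$, each summand is a difference of two averages of the $Y_{j'}$, so its absolute value is at most $2JY_*$. Hence $|\langle Q_b,w\rangle|\le2LJ^2Y_*$.

*The term $a_0$.* By (2), (10) and $\alpha^{-2}\le J$,
$$\frac{\langle a_0,w\rangle}\alpha\ge\frac{8\varepsilon-\delta-Y_*}{\alpha^2}\ge\frac1{8\alpha}-JY_* .$$

By (R2), $w$ is a query of the $\mathcal P_b$-run, so (9) applies. Writing $\omega=\omega_{jb}$ and using (4),
$$\langle\bar r_{jb},w\rangle\ge\Big(\beta^2-\frac{3J^2\omega}n\Big)Y_*+\frac{\omega}{16L\alpha n}-\omega^2\delta-2\sigma\omega .$$
The coefficient of $Y_*$ is nonnegative, since $3J^2\omega/n\le3\beta J^{3.6}/n\le\beta^2$. By (3), $\omega\delta\le4J^{-0.8}/n\le1/(32L\alpha n)$. Using (3) once more,
$$M_{jb}(w)\ge\frac1{32L\alpha n\sigma}-2\ge23 .\qquad∎$$

**Proof of the lower bound.** Lemma 6 gives condition (a) of Lemma 5. It also shows that a piece revealed at a query is the leader at that query.

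Let $U$ be the set of leaves that are never the address of a revealed piece. Then $|U|\ge J-T\ge3J/4$. Fix $b\in U$. If all pieces revealed so far lie in $\mathcal P_b$, Lemmas 7 and 6 show that the next one does too. By induction, every revealed piece reads every class in $U$.

With probability at least $1/2$, a fresh example has its class in $U$ and does not belong to $S$. All revealed pieces then declare it absent, and they form an admissible set. If $\langle a_1,\widehat w\rangle>1/4$, Lemma 4(v) gives $-\sum_{\pi\in\mathcal H}\langle u_\pi,\widehat w\rangle\ge1/(8\varepsilon)$. Therefore
$$\mathbb E_zh(\widehat w,z)\ge\frac12\cdot\frac1{16\varepsilon\sqrt T}-\frac\xi{1000}\ge\frac\xi{100}.$$
This is condition (b), and Lemma 5 proves Theorem 1. ∎

## 5 Fast methods in every dimension: Proof of Theorem 2

In low dimension there is no room for geometrically growing weights. Instead, each piece reads only a fraction $p\approx\varepsilon^4T$ of the sample. The decoders cancel the encoder on average, so the method cannot weaken all parts of the imprint at once.

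**Full construction.** By increasing the sample size, we may assume
$$n\ge10^6\varepsilon^{-2}\log(1/\varepsilon),\qquad d\ge C\varepsilon^6T^2n^2\log d.\tag{11}$$
Set
$$J=\lceil4\cdot10^4\varepsilon^{-2}\rceil,\qquad R=\lceil400^2\varepsilon^4TJ\rceil,\qquad p=R/J,\qquad k=2pn,$$
$$\beta=\frac J{n\sqrt R},\qquad \gamma=\frac1{48\alpha J},\qquad \theta=\beta\gamma .$$
Then $400^2\varepsilon^2\le p\le1$, $\ \xi\ge400\varepsilon$, and $5k\beta^2=10J/n\le1$. Moreover, $\theta=\Theta(1/(\varepsilon^2n\sqrt T))$ and $\beta\theta=\Theta(1/(\varepsilon^5n^2T))$. Thus (11) gives
$$\theta\ge2\sigma,\qquad \beta\theta\ge\sigma^2/\mu.\tag{12}$$

An example is a pair $z=(I,x)$, where $I\subseteq[J]$ has size $R$ and $x\in[d^3]$. Draw basic vectors $\chi_j$ and $\phi_{j,x}$, and put $\psi_z=R^{-1/2}\sum_{j\in I}\phi_{j,x}$.

Let $S_j=\{x_i:j\in I_i\}$. A sample is good if the $x_i$ are distinct and $|S_j|\le k$ for all $j$. This holds w.h.p., by $n\le d$ and Chernoff's bound. For a good sample,
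$$\widehat\psi=\frac\beta J\sum_j\sum_{x\in S_j}\phi_{j,x}.$$

A type is a pair $\tau=(j,A)$, with address $j\in[J]$ and a set $A\subseteq[d^3]$ of size at most $k$. It declares $(I,x)$ absent if $j\in I$ and $x\notin A$. It is true if $A=S_j$. Its score is
$$\Lambda_\tau(w)=\langle\chi_j,w\rangle+\beta\sum_{x\in A}\big(\langle\phi_{j,x},w\rangle-2\theta\big).$$

Condition (S1) holds with $\bar\lambda=\bar\chi:=\frac1J\sum_j\chi_j$. Condition (S2) follows from (11) and the estimates
$$|Z|\le2^Jd^3,\qquad |\mathcal T_S|=J,\qquad R\log(|\mathcal T|+1)=O(\varepsilon^6T^2n\log d),\qquad pT\mu^2=\Theta(\varepsilon^2).$$
With $D(\tau)=|A\triangle S_j|$, take $\mathrm{len}(\tau)=\log J+1+4D(\tau)\log d$. By (12),
$$\kappa_\tau<\beta\theta\max\{D(\tau),1\}.\tag{13}$$

Given a history, call an address *heavy* if more than $pT$ revealed pieces have it. Call the revealed pieces at other addresses *light*. Take
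$$V_{\mathcal H}=a_1+\varepsilon\sum_{\pi\text{ light}}u_\pi+\varepsilon\sum_{j\text{ heavy}}\chi_j ,$$
which meets the requirements of Lemma 4.

**Algorithm's dynamics.** For $x\in S_j$, consider the combination
$$\phi_{j,x}-\beta\Big(\chi_j-\bar\chi+\frac{a_0}{\alpha J}\Big).$$
Its coefficient norm is at most 2. Its coefficient inner product with $g_0$ is $-\beta/J+\beta/J=0$. With a true $g_\pi$ of address $j'$, the inner product is
$$\beta\mathbf 1[j=j']-\frac\beta J-\beta\Big(\mathbf 1[j=j']-\frac1J\Big)=0 .$$
For $x\notin S_j$, the vector $\phi_{j,x}$ itself is coefficient-orthogonal to these gradients.

At a query $w$, write $y_j=\langle\chi_j,w\rangle$ and $\bar y=\langle\bar\chi,w\rangle$. By (R1), (G1), (G2) and (12), w.h.p. every query of the ideal run satisfies, for all $j$ and $x$,
$$\big|\langle\phi_{j,x},w\rangle-\mathbf 1[x\in S_j]M_j\big|\le\theta,\qquad M_j:=\beta\Big(y_j-\bar y+\frac{\langle a_0,w\rangle}{\alpha J}\Big).\tag{14}$$
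By (G3), w.h.p. we also have $\|a_0\|\le2$ and $\|\sum_{j\in I}\chi_j\|\le2\sqrt{|I|}$ for every $I\subseteq[J]$. Assume these events and the conclusions of Lemma 4.

**Lemma 8.** *Every competitive leader is true.*

*Proof.* Suppose that a competitive leader has type $\tau=(j,A)$ with $A\ne S_j$. If $M_j\ge4\theta$, then by (14), replacing $A$ by $S_j$ raises the score by at least $\beta\theta D(\tau)$. This contradicts (1) and (13).

So $M_j<4\theta$. By (13), (14) and $D(\tau)\le2k$,
$$\Lambda_\tau(w)+\kappa_\tau\le y_j+5k\beta\theta\le y_j+\gamma<\bar y+5\gamma-\frac{\langle a_0,w\rangle}{\alpha J}.\tag{15}$$
The right side is at most $2/\sqrt J+3/(\alpha J)\le\varepsilon$. Hence (2) gives $\langle a_0,w\rangle\ge7/48$, which means $\langle a_0,w\rangle/(\alpha J)\ge7\gamma$. Now (15) yields $\Lambda_\tau(w)+\kappa_\tau<\bar y$.

On the other hand, some address $j'$ has $y_{j'}\ge\bar y$, and so $M_{j'}\ge7\theta$. By (14), its true type has score at least $\bar y$. This contradicts (1). ∎

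**Proof of the lower bound.** Lemma 8 is condition (a) of Lemma 5. For condition (b), suppose $\langle a_1,\widehat w\rangle>1/4$. There are fewer than $1/p$ heavy addresses, so
$$\varepsilon\Big\|\sum_{j\text{ heavy}}\chi_j\Big\|\le\frac{2\varepsilon}{\sqrt p}\le\frac1{16}.$$
Let $P$ be the set of light pieces with $\langle u_\pi,\widehat w\rangle<0$. Lemma 4(v) gives $-\sum_{\pi\in P}\langle u_\pi,\widehat w\rangle\ge1/(8\varepsilon)$.

For a fresh example $(I,x)$, let $P_I$ consist of the pieces of $P$ whose address is in $I$. These pieces have at most $R$ types. Each $\pi\in P$ lies in $P_I$ with probability $p$. Given this event, the expected size of $P_I$ is at most $2pT$: the address of $\pi$ contributes at most $pT$, and every other address lies in $I$ with probability at most $p$. By Markov's inequality, $P_I$ is then admissible with probability at least $1/2$.

Independently, $x$ differs from all the $x_i$ with probability at least $1/2$. In that case every piece of $P_I$ declares the example absent. Therefore
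$$\mathbb E_zh(\widehat w,z)\ge\frac p4\cdot\frac1{2\sqrt{pT}}\cdot\frac1{8\varepsilon}-\frac\xi{1000}\ge\frac\xi{100}.$$
Lemma 5 now proves Theorem 2. ∎

## Appendix A: Proof of Lemma 4

**Counting.** Let $s_0=\mu\sqrt d$. By (S2), $s_0^2\ge4\log d$. Since $\overline\Phi(s_0)\ge e^{-s_0^2}$ for $s_0\ge2$, we have $N\le e^{2\mu^2d}$. The number of histories of length at most $T$ is therefore at most
$$(N|\mathcal T_S|+2)^T\le e^{3T\mu^2d}.$$
The number of admissible sets is at most
$$(|\mathcal T|+1)^R(RN+1)^{4pT}\le e^{13pT\mu^2d}.$$
We also have $\mu\le10^{-4}\varepsilon$ and $T\mu^2\le10^{-8}$.

For a fixed history $\mathcal H$, let $w(\mathcal H)$ be the method's next query, or its output, when pieces are revealed as $\mathcal H$ prescribes. This point is a function of $g_0$ and $(g_\pi)_{\pi\in\mathcal H}$. Every query of the ideal run, and its output, has this form.

**Part (i).** Apply (G3) to $a_0$, $a_1$, the three small combinations in (S1), all $\psi_z$, and the gradients of all pieces and all penalty terms. There are at most $e^{d/4}$ such vectors. The three terms of $f$ are then 2-, 5- and 2-Lipschitz. Smoothing preserves these bounds.

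**Part (ii).** Fix a history and a type. At least $N/2$ pieces of that type lie outside the history, and their vectors $u_\pi$ are independent of $w=w(\mathcal H)$. The probability that none of them satisfies
$$\langle u_\pi,w\rangle\ge\mu\|w\|\tag{16}$$
is at most $(1-\overline\Phi(s_0))^{N/2}\le e^{-d^3/2}$. By a union bound, every type has an unrevealed piece satisfying (16) at every query and at the output.

Next fix a piece $\pi$ of type $\tau$, and consider the run on all true pieces other than $\pi$. This run is independent of $u_\pi$. By (R2), it makes the same query as the ideal run whenever $\pi$ has not been revealed earlier. Since $\overline\Phi(s_0+x/s_0)\le e^{-x}\overline\Phi(s_0)$ for $x\ge0$, the probability that one of these queries violates
$$\langle u_\pi,w\rangle\le\mu\|w\|+\kappa_\tau\tag{17}$$
is at most $T\,\overline\Phi(s_0)\,d^{-5}e^{-\mathrm{len}(\tau)}$. The sum over all pieces is at most $2T/d^2\le2/d$.

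Comparing the leader with the pieces supplied by (16), and using (17), gives (1). If the leader is competitive, then
$$11\varepsilon-\alpha\langle a_0,w\rangle\le\ell_\pi(w)\le\mu+\kappa_\tau+2\varepsilon+\Lambda_\tau(w),$$
which gives (2).

**Part (iii).** A piece that declares a training example absent is not true, so its vector $u_\pi$ is independent of the ideal run. Apply (G2) with $s=18pT\mu^2d$ to all admissible sets of such pieces. At every query, their normalized sums have absolute value at most
$$6\mu\sqrt{pT}=6\cdot10^{-4}\xi .$$
This is below the threshold $\xi/1000$. For small $\rho$, every $h(\cdot,z_i)$ therefore vanishes on the $\rho$-ball around every query.

We next exclude near ties. Fix a history and two distinct pieces $\pi,\pi'$ outside it, and condition on all basic vectors except $u_\pi$. If $w=w(\mathcal H)$ has norm at least $\varepsilon$, then $\ell_\pi(w)-\ell_{\pi'}(w)$ has density at most $\sqrt d/\varepsilon$. The number of histories and pairs does not depend on $\rho$. For small enough $\rho$, all these differences thus exceed $10\rho$ in absolute value, except with probability $1/d$.

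Now consider a query $w$. If the leader is not competitive, all unrevealed pieces stay below the gate on the $\rho$-ball, provided $10\rho\le\varepsilon$.

If the leader is competitive, then $\|w\|\ge\varepsilon$, since otherwise every $\ell_\pi(w)\le5\varepsilon$ while $\ell_0(w)\ge7\varepsilon$. By assumption the leader is true, so it is revealed. All other unrevealed pieces stay below it on the $\rho$-ball.

In both cases, the real answer at $w$ equals the ideal answer. Induction on the queries proves (iii).

**Part (iv).** Let $w^\circ=(a_0+a_1)/2$. Except with probability $e^{-\Omega(d)}$, this point lies in $\mathbb B^d$ and has inner product at least $0.45$ with both $a_0$ and $a_1$. It is independent of all other basic vectors.

Applying (G2) with $s=5\cdot10^{-6}\varepsilon^2d$ gives $\langle u_\pi+\lambda_\tau,w^\circ\rangle\le\varepsilon/100$ for all pieces. The argument of part (iii), applied to all admissible sets, gives $h(w^\circ,z)=0$ for all $z$. By (S1), the empirical and population means of the linear term have absolute value at most $\varepsilon/100$ on $\mathbb B^d$. Both unsmoothed risks at $w^\circ$ are therefore at most $-0.43\varepsilon$.

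At the output, (16) and (S1) give
$$\max_\pi\ell_\pi(\widehat w)\ge-\varepsilon\langle a_1,\widehat w\rangle+\langle\bar\lambda,\widehat w\rangle\ge-\varepsilon\langle a_1,\widehat w\rangle-\varepsilon/100 .$$
So each unsmoothed risk at $\widehat w$ is at least $-\varepsilon\langle a_1,\widehat w\rangle-0.02\varepsilon$, plus the corresponding mean of $h\ge0$. Smoothing changes values by at most $10\rho$. Both claims follow, using $\|a_1\|\le2$.

**Part (v).** By (G1), $V_{\mathcal H}$ is independent of $w(\mathcal H)$. Apply (G2) with $s=4T\mu^2d$ and take a union bound over histories. This gives
$$|\langle V_{\mathcal H},w(\mathcal H)\rangle|\le\sqrt{2\varepsilon^2T}\cdot\sqrt{8T}\,\mu=4\cdot10^{-4}\le\frac1{16}.$$

The failure probabilities in all five parts sum to $O(1/d)$. ∎

## Appendix B: Proof of Proposition 3

The proof combines noisy GD (Bassily, Smith and Thakurta, 2014), the Gaussian likelihood-ratio calculation of Mironov (2017), and the nonnegative Bregman remainder used by Carmon, Livni and Yehudayoff (2024).

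Put $\lambda=1+\log T$, $\ s^2=2\lambda T/n^2$ and $\eta=1/\sqrt{T(1+ds^2)}$. Run projected GD from $0$ with step size $\eta$, adding independent $N(0,s^2I)$ noise to each full-batch gradient. Return the average iterate $\bar w$. Let $w_*$ minimize $F$ on $\mathbb B^d$. The standard stochastic subgradient bound gives
$$\mathbb E[\widehat F(\bar w)-\widehat F(w_*)]\le\sqrt{\frac{1+ds^2}{T}}\le\frac1{\sqrt T}+\frac{\sqrt{2\lambda d}}n.\tag{18}$$

By optimality of $w_*$ and the rule $\partial F=\mathbb E_z\partial f(\cdot,z)$, there are subgradients $g_z\in\partial f(w_*,z)$ whose mean $\bar g$ satisfies $\langle\bar g,w-w_*\rangle\ge0$ on $\mathbb B^d$. Define
$$\Delta(w,z)=f(w,z)-f(w_*,z)-\langle g_z,w-w_*\rangle\in[0,4].$$

Let $P$ and $Q$ be the laws of the noisy gradient sequence on two samples that differ in one example. Given the past, the next noisy gradients are Gaussians whose means are at most $2/n$ apart. Hence
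$$\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^{\lambda}\le\exp\Big(\frac{2T\lambda(\lambda-1)}{n^2s^2}\Big)=e^{\lambda-1}.$$
By Markov's inequality, $P(dP/dQ>e^2)\le e^{-(\lambda-1)}=1/T$. Thus $\mathbb E_PX\le e^2\,\mathbb E_QX+4/T$ whenever $0\le X\le4$.

Apply this to $X=\Delta(\bar w,z)$ for a fresh example $z$, with the second sample obtained by replacing $z_i$ by $z$. Averaging over $i$ gives
$$\mathbb E\,\Delta(\bar w,z)\le e^2\,\mathbb E\,\frac1n\sum_i\Delta(\bar w,z_i)+\frac4T .$$
Let $\widehat g=\frac1n\sum_ig_{z_i}$. Since $\langle\bar g,\bar w-w_*\rangle\ge0$,
$$\mathbb E[F(\bar w)-F(w_*)]\le e^2\,\mathbb E\big[\widehat F(\bar w)-\widehat F(w_*)+\langle\bar g-\widehat g,\bar w-w_*\rangle\big]+\frac4T .$$
The inner product has expectation at most $2\,\mathbb E\|\bar g-\widehat g\|\le2/\sqrt n$. Together with (18), this proves the proposition. ∎
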